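# On the Complexity of Quantum Best-Arm Identification with Reusable Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for Best-Arm Identification (BAI) are quadratically faster than classical ones when both the arms and the reward samples can be addressed in superposition. If the samples are classical records, a query addresses only one sample, although it can address all arms in superposition and the sample can be reused. For this *reusable oracle*, Buchholz, Kübler and Schölkopf gave an algorithm with $\tilde O(\sqrt K/\Delta^2)$ queries on $K$ arms with gaps $\Delta$, and conjectured that it is optimal. We disprove the conjecture and show that the worst-case query complexity of circuits with this oracle is
$$\tilde\Theta\big(\Delta^{-2}+K^{1/3}\Delta^{-5/3}+K^{1/2}\Delta^{-1}\big).$$
First, we prove the lower bound, without logarithmic loss, by coupling two reward tables one window of queries at a time. Second, we propose QuietSearch, which tests all arms in parallel while keeping almost all of them in states that rarely need the oracle. For $K\ge\Delta^{-4}$, it matches the optimal query complexity under fully coherent access, up to logarithms.

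## 1 Introduction

A Bernoulli bandit has $K$ arms with unknown means $\mu_1,\dots,\mu_K$. *Best-Arm Identification (BAI)* asks for
$$i^\star=\arg\max_{i\in[K]}\mu_i,$$
with error probability at most $\delta$ and as few queries as possible. Write $\Delta_i=\mu_{i^\star}-\mu_i$, $\Delta_{\min}=\min_{i\ne i^\star}\Delta_i$ and $H_p=\sum_{i\neq i^\star}\Delta_i^{-p}$. Up to logarithms, the classical complexity is $H_2$ (Mannor and Tsitsiklis, 2004; Even-Dar et al., 2006). It falls to $H_2^{1/2}$ when the arms and the randomness of the rewards are both accessible in superposition (Wang et al., 2021). The second kind of access is a strong assumption.

**Example 1 (Model selection from classical records).** We want the most accurate of $K$ classifiers. Each labelled test point can be compiled into a circuit that takes the index of a classifier, possibly in superposition, and reports whether it labels the point correctly. The circuit can be run again later. Without a quantum-addressable memory for the test set, however, one run involves one test point.

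Buchholz et al. (2023) formalised this kind of access as the *reusable oracle*. They showed that $\tilde O(H_4^{1/2})$ queries suffice, and their Conjecture 1 states that this is optimal. For equal gaps the bound is $\sqrt K\cdot\Delta^{-2}$: the search over arms gains a square root, while the estimation of a mean keeps its classical cost. This leaves two questions.

1. *How many queries does BAI require when samples cannot be addressed in superposition?*
2. *Can an algorithm do better than quantum search over classical estimates?*

**Our contributions.** Define
$$T^\star(K,\Delta)=\Delta^{-2}+K^{1/3}\Delta^{-5/3}+K^{1/2}\Delta^{-1}.$$

1. *Lower bound.* Every $\delta$-correct algorithm needs $\Omega(\Delta_{\min}^{-2}+H_5^{1/3}+H_2^{1/2})$ queries (Theorem 1). For equal gaps this is $\Omega(T^\star(K,\Delta))$. The middle term is new.
2. *Algorithm design.* A $\delta$-correct algorithm that does not know the gaps uses $\tilde O(T^\star(K,\Delta_{\min}))$ queries on every instance (Theorem 2 and Corollary 2). This refutes the conjecture by a polynomial factor.
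3. *Technical tools.* We prove a transportation lemma that trades the length of a computation against the query weight on one arm (Lemma 1). We also construct a product of reflections, one per sample, that checks a quantum encoding of an empirical mean with very little query weight (Lemmas 4–6).

### 1.1 Related works

**Quantum bandits.** Casalé et al. (2020) and Wang et al. (2021) study BAI with fully coherent access. Wan et al. (2023) and Liu et al. (2026) study regret when the arm is classical and its randomness is coherent, which is the opposite of our restriction. The closest work is Buchholz et al. (2023). Besides the bound above, they prove that there is no quantum speed-up if each sample can be queried only once.

**Lower bounds.** Changing one arm at a time is the classical route to BAI lower bounds (Kaufmann et al., 2016). Azize et al. (2023) charge such a change in total variation, by coupling the rewards, to bound the cost of differential privacy. We combine a coupling of this kind with the hybrid and inner-product arguments of Bennett et al. (1997) and Ambainis (2002). The new step restricts the coupling to the samples used in a short window.

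**Algorithmic techniques.** Query weight and catalyst states are central in Belovs and Yolcu (2023) and Belovs et al. (2024). The latter also use chains with geometric amplitudes. Simulating small rotations with rarely active queries goes back to Cleve et al. (2009). We also use the walk of Szegedy (2004), random run lengths (Boyer et al., 1998) and linear combinations of unitaries (Childs and Wiebe, 2012). The identity behind Lemma 4 is a form of the WY representation (Schreiber and Van Loan, 1989). Fractional powers of the difference matrix, as in Lemma 5, appear in private continual counting (Fichtenberger et al., 2023).

## 2 Reusable oracles and best-arm identification

**Background: the reusable oracle.** The *reward table* $X$ has independent entries $X_t(i)\sim\mathrm{Bernoulli}(\mu_i)$, for $t\ge1$ and $i\in[K]$. It is drawn once. Sample $t$ is accessed through
$$O_t|i,b\rangle=|i,b\oplus X_t(i)\rangle ,$$
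and every application of any $O_t$ costs one query. A query is made idle by putting its answer qubit in the state $|+\rangle$.

**Definition 1 (Algorithm).** An algorithm consists of a *schedule* $t_1,t_2,\dots$ and unitaries $V_0,V_1,\dots$ on the query registers and a workspace. None of these depends on $X$. The state after $s$ queries is
$$\psi_s(X)=V_sO_{t_s}\cdots V_1O_{t_1}V_0|0\rangle .$$
Coins, intermediate measurements and the decision to stop are recorded in the workspace. We denote by $\tau$ the number of queries made before stopping.

An algorithm is **$\delta$-correct** if, on every instance with a unique best arm, it stops and returns $i^\star$ with probability at least $1-\delta$.

**Remark 1.** Fixing the order of the oracles is the usual circuit convention when there are several of them (Kimmel et al., 2015). The choice of arms and the stopping time remain adaptive. One could also let measurement outcomes select the next sample. Our upper bound, and hence the refutation, holds in that model too. So do the two outer terms of the lower bound (Appendix B.3). Our proof of the middle term needs the fixed schedule.

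Throughout, $c$ and $C$ are positive absolute constants.

## 3 Lower bound on query complexity

The quantum counterpart of a number of pulls is the *query weight*. Let $\Pi_i$ project the arm register on $|i\rangle$. For a run of $T$ queries, set
$$N_i=\sum_{s=1}^T\mathbb E_\mu\|\Pi_i\psi_{s-1}(X)\|^2,\qquad\text{so that}\qquad\sum_iN_i\le T.$$

**Lemma 1 (Transportation lemma for reusable samples).** Let $\mu_i\in[1/4,3/4]$, and obtain $\mu'$ from $\mu$ by raising $\mu_i$ by $\Delta\in(0,1-\mu_i]$. For every event $E$ determined by measuring $\psi_T$,
$$|\mathbb P_\mu(E)-\mathbb P_{\mu'}(E)|\le C\min\Big\{\Delta\sqrt T,\ \ (\Delta^2TN_i)^{1/4},\ \ (1+T\Delta^2)\sqrt{\Delta N_i}\Big\}.$$

*Proof sketch.* For the third bound, cut the run into windows of $\Delta^{-2}$ queries. A window involves at most that many samples. Biasing only these gives a table whose law is within constant $\chi^2$-divergence of the original, so its query weight is controlled by $N_i$. Each window then contributes $O(\sqrt{\Delta N_i})$. Appendix B.1 has the proof.

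**Theorem 1 (Query complexity lower bound).** Let $\delta\le1/4$, and let $\mu\in[1/4,3/4]^K$ have a unique best arm. Every $\delta$-correct algorithm satisfies
$$\mathbb E_\mu[\tau]\ge c\,\big(\Delta_{\min}^{-2}+H_5^{1/3}+H_2^{1/2}\big).$$

**Corollary 1.** Let $K\ge2$ and $\Delta,\delta\le1/4$. Suppose an algorithm is $\delta$-correct on the instances with $\Delta_{\min}\ge\Delta$. Then $\mathbb E_\mu[\tau]\ge c\,T^\star(K,\Delta)$ for $\mu=(\frac12+\Delta,\frac12,\dots,\frac12)$.

**Comments on the lower bound.** There are three regimes.

| Number of arms | Dominant term | Source of the cost |
|---|---|---|
| $K\le\Delta^{-1}$ | $\Delta^{-2}$ | seeing enough samples |
| $\Delta^{-1}\le K\le\Delta^{-4}$ | $K^{1/3}\Delta^{-5/3}$ | addressing one sample per query |
| $K\ge\Delta^{-4}$ | $K^{1/2}\Delta^{-1}$ | already present under coherent access |

## 4 Algorithm design: Parallel tests with quiet states (QuietSearch)

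QuietSearch finds an arm within $\varepsilon$ of the best. It fixes $M=\tilde O(\varepsilon^{-2})$ samples and locates the largest of the empirical means $\hat\mu_i$ by threshold tests. It has three ingredients.

**(1) Multiplexing.** Each arm runs a test in its own register, and all tests go through the samples in the same order. At each step, only the *active* registers need the oracle. The cost of a step is roughly one plus the expected number of active registers.

**(2) Certificates.** An arm below the threshold has a *certificate*. This is a state that satisfies a system of linear constraints depending on the arm's rewards. It consists of a rest state plus a component of small amplitude $a$ that encodes the rewards. For an arm above the threshold, every unit vector violates the constraints by $\tilde\Omega(a)$. A quantum walk detects such a violation in $\tilde O(1/a)$ sweeps through the samples.

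**(3) Quiet sweeps.** While a certificate is being prepared, its register is active with probability $\tilde O(a^2\varepsilon)$ per step. While a valid certificate is being checked, the probability is only $\tilde O(a^2\varepsilon^2)$. We pay the higher price for polylogarithmically many sweeps, and the lower price during the long walk.

> **Algorithm 1: QuietSearch$(\varepsilon,\delta)$.** The parameters $\ell,M,a,n_2$ are set in Appendix D.
>
> 1. Set $b=0$, $w=1/3$ and $\hat\imath=1$.
> 2. While $w>\varepsilon/12$:
>    - Set $\lambda=b+2w$. For each $\rho\in\{1,\frac12,\dots,2^{-\lceil\log_2K\rceil}\}$, run $20\ell$ independent trials of three steps.
>      - *Prepare.* Every arm runs the preparation of Lemma 8.
>      - *Verify.* Every arm whose preparation succeeded runs, independently with probability $\rho$, the verification of Lemma 9. This may raise a flag.
>      - *Read.* Compute $\hat\mu_i$ for the first flagged arm with $M$ queries, which are idle if there is no flag.
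>    - If some trial read an arm with $\hat\mu_i>\lambda-w$, set $\hat\imath=i$ and $b\leftarrow b+w$.
>    - Set $w\leftarrow2w/3$.
> 3. Return $\hat\imath$.

**Theorem 2 (Query complexity of QuietSearch).** Let $K\ge2$ and $\varepsilon,\delta\in(0,1/4]$. For every $\mu\in[0,1]^K$, QuietSearch returns an arm with $\mu_{\hat\imath}>\max_i\mu_i-\varepsilon$ with probability at least $1-\delta$. It follows a fixed schedule of length at most
$$C\,T^\star(K,\varepsilon)\log^C\big(K/(\varepsilon\delta)\big).$$

*Proof sketch.* Up to logarithms, preparation costs $\varepsilon^{-2}(1+Ka^2\varepsilon)$ queries, and verification costs $a^{-1}\varepsilon^{-2}(1+Ka^2\varepsilon^2)$. Minimising the sum over $a\le1$ gives $T^\star(K,\varepsilon)$. The proof is in Appendices C and D. It does not use independence between arms, so it covers Example 1.

**Corollary 2 (Unknown gaps).** For $\delta\le1/4$, there is a $\delta$-correct algorithm such that, on every instance with a unique best arm,
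$$\mathbb E_\mu[\tau]\le C\,T^\star(K,\Delta_{\min})\log^C\big(K/(\Delta_{\min}\delta)\big).$$

**Comparison to the lower bound.** Corollaries 1 and 2 determine the worst-case complexity for all $K$ and $\Delta$, up to logarithms. By Theorem 1, the algorithm is also optimal up to logarithms on each instance in $[1/4,3/4]^K$ whose gaps are within a constant factor of one another.

**Comparison to the conjectured rate.** Take $K=\lceil\Delta^{-4}\rceil$ arms with equal gaps $\Delta$. Then $H_4^{1/2}=\Theta(\Delta^{-4})$, whereas Corollary 2 gives $\tilde O(\Delta^{-3})$. The conjecture is therefore false, even up to logarithms.

## 5 Conclusion and future works

With reusable samples, BAI has worst-case query complexity $\tilde\Theta(T^\star(K,\Delta))$. When there are many arms, the quadratic speed-up in the accuracy does not require superposition over samples.

We leave three questions open. The first is the instance-wise complexity when the gaps have very different sizes. The second is whether measurement-dependent schedules help for $\Delta^{-1}<K<\Delta^{-4}$. The third concerns resources other than queries: QuietSearch keeps one register per arm, and we claim no saving in gates or memory.

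# Appendix

## A Outline

- Appendix B proves the lower bounds.
- Appendix C proves four general lemmas used by the algorithm.
- Appendix D specifies QuietSearch and proves Theorem 2 and Corollary 2.

## B Lower bounds on query complexity

### B.1 Transportation lemma: Proof of Lemma 1

Write $p=\mu_i$ and $q_s(x)=\|\Pi_i\psi_{s-1}(x)\|^2$. Let $g$ be the difference of probabilities to be bounded.

**Step 1: Coupling the tables.** Draw $X$ under $\mu$. Obtain $Y$ by turning each zero reward of arm $i$ into a one, independently with probability $\Delta/(1-p)$. Then $Y$ is a table for $\mu'$. The set $D=\{t:X_t(i)\ne Y_t(i)\}$ satisfies
$$\mathbb P(t\in D\mid X)\le\frac{\Delta}{1-p}\le4\Delta,\qquad \mathbb P(t\in D\mid Y)\le\frac{\Delta}{p+\Delta}\le4\Delta.\tag{1}$$
The trace distance of pure states is at most their Euclidean distance, so $g\le\mathbb E\|\psi_T(X)-\psi_T(Y)\|$.

**Step 2: Comparing two runs.** Let two tables $x,y$ differ only on arm $i$, at the samples in a set $D'$. Query $s$ preserves the inner product of the two runs if $t_s\notin D'$. Otherwise it changes it by at most $2\sqrt{q_s(x)q_s(y)}$. Hence, for all $u\le T$,
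$$\|\psi_u(x)-\psi_u(y)\|^2\le4\sum_{s\le T:\ t_s\in D'}\sqrt{q_s(x)q_s(y)}.\tag{2}$$

**Step 3: The first two bounds.** The run involves at most $T$ samples. Pinsker's inequality and $\mathrm{kl}(p+\Delta,p)\le\Delta^2/(p(1-p))$ give $g\le2\Delta\sqrt T$.

By (1), (2) and $q_s(Y)\le1$, we also have
$$g^2\le16\Delta\sum_s\mathbb E\sqrt{q_s(X)}\le16\Delta\sqrt{TN_i}.$$

**Step 4: Windows.** Split the queries into at most $1+T\Delta^2$ consecutive windows, each of length at most $\lceil\Delta^{-2}\rceil$. Let $W_r(x)$ be the unitary applied in window $r$, and let $\psi^r(x)$ be the state at its end. By telescoping,
$$\|\psi_T(Y)-\psi_T(X)\|\le\sum_r\|W_r(Y)\psi^{r-1}(X)-\psi^r(X)\|.\tag{3}$$

Fix $r$, and let $B$ be the set of samples scheduled in window $r$. Let $Z$ equal $Y$ on $B$ and $X$ elsewhere. Then $W_r(Y)=W_r(Z)$. By (2), the $r$-th term of (3) is at most
$$\|\psi^{r-1}(X)-\psi^{r-1}(Z)\|+\|\psi^r(Z)-\psi^r(X)\|\le2\sqrt2\,\big(\sqrt{A_X}+\sqrt{A_Z}\big),$$
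where $A_X=\sum_s\mathbf 1\{t_s\in D\cap B\}\,q_s(X)$, and $A_Z$ is the same sum with $q_s(Z)$.

**Step 5: Returning to the law of $X$.** Let $N(x)=\sum_sq_s(x)$. By (1), $\mathbb E\sqrt{A_X}\le2\sqrt{\Delta N_i}$. For $t\in B$, the second bound in (1) also holds conditionally on $Z$. Thus $\mathbb E[A_Z\mid Z]\le4\Delta N(Z)$.

Let $\Lambda$ be the density of the law of $Z$ with respect to that of $X$. Since $|B|\le2\Delta^{-2}$,
$$\mathbb E[\Lambda(X)^2]=\Big(1+\frac{\Delta^2}{p(1-p)}\Big)^{|B|}\le e^{11}.$$
Jensen's inequality and Cauchy–Schwarz now give
$$\mathbb E\sqrt{A_Z}\le2\sqrt\Delta\ \mathbb E\big[\Lambda(X)\sqrt{N(X)}\big]\le2e^{11/2}\sqrt{\Delta N_i}.$$
Summing over the windows proves the third bound. ∎

### B.2 Proof of Theorem 1 and Corollary 1

Assume $\mathbb E_\mu[\tau]<\infty$, and set $T=\lfloor4\mathbb E_\mu[\tau]\rfloor$. Let $E$ be the event that the algorithm returns $i^\star$ within $T$ queries. Markov's inequality gives $\mathbb P_\mu(E)\ge1/2$.

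For $i\ne i^\star$, raise $\mu_i$ by $\Delta=\frac32\Delta_i$. The new mean is at most $1$ and makes $i$ the unique best arm, so $\mathbb P_{\mu'}(E)\le1/4$. The first bound of Lemma 1 gives $T\ge c\Delta_i^{-2}$. In particular, $1+T\Delta^2\le CT\Delta_i^2$. The other two bounds then give
$$N_i\ge\frac{c}{T\Delta_i^2}\qquad\text{and}\qquad N_i\ge\frac{c}{T^2\Delta_i^5}.$$
Since $\sum_iN_i\le T$, we obtain $T^2\ge cH_2$ and $T^3\ge cH_5$. This proves Theorem 1.

For Corollary 1, raise $\mu_i$ by twice its gap instead. The alternative instance then stays in the required class. ∎

### B.3 Measurement-dependent schedules

If measurements select the samples, relabel the samples in order of first use. They are i.i.d., so this preserves the law of the run. Only the first $T$ samples are then involved, and the first bound of Lemma 1 follows as before.

For the second bound, keep the sample index in a register. Let $q_{s,t}$ be the weight of query $s$ on arm $i$ and sample $t$. The $s$-th term of (2) becomes $\sum_{t\in D}\sqrt{q_{s,t}(X)q_{s,t}(Y)}$. By Cauchy–Schwarz and both parts of (1), its expectation is at most $4\Delta\sqrt{\mathbb Eq_s(X)}$. Again $g^2\le16\Delta\sqrt{TN_i}$.

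## C Building blocks of QuietSearch

### C.1 Gated calls and multiplexing

A *one-arm program* is a circuit for a single arm with rewards $x_1,x_2,\dots$. It uses reward-independent gates and *gated calls*. A gated call consists of a sample index $t$, a projector $\Pi$, and a unitary $V$ that is the identity on $\ker\Pi$. It applies $V^{x_t}$. Its *load* on a state $\xi$ is $\|\Pi\xi\|^2$. When a call is controlled, we include the control condition in $\Pi$. Coins and measurements are deferred to the arm's own workspace.

**Lemma 2 (Multiplexing).** Consider a one-arm program with $n$ gated calls, and numbers $\Lambda_1,\dots,\Lambda_n,\ell\ge0$. There is a circuit with a fixed schedule of $2\sum_s\lceil2\Lambda_s+\ell\rceil$ queries that has the following property. If, for every $s$, the loads of call $s$ on the $K$ arms sum to at most $\Lambda_s$, then its final state is within $2ne^{-\ell/2}$ of the tensor product of the $K$ ideal final states.

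*Proof.* At call $s$, let $k=\lceil2\Lambda_s+\ell\rceil$. Coherently list the first $k$ arms whose registers lie in the range of $\Pi$. Query their rewards, padding with idle queries. Apply $V$ to each listed register whose reward is one. Erase the answers with $k$ more queries. Then erase the list, which is possible because $V$ commutes with $\Pi$.

This circuit agrees with the ideal call when at most $k$ registers are active. For a fixed table the ideal state is a product state, so the number of active registers is a sum of independent Bernoulli variables. It exceeds $k$ with probability at most $e^{(e-1)\Lambda_s-k}\le e^{-\ell}$. The error on the ideal state is therefore at most $2e^{-\ell/2}$, and these errors add. ∎

**Lemma 3 (Small rotations have small load).** Let the eigenphases of a unitary $V$ lie in $[-\theta_0,\theta_0]$, with $\theta_0\le2$. Then $V^{x_t}$ can be implemented exactly with two gated calls and one clean ancilla qubit. Each load is at most $\theta_0$ times the squared norm of the input's component orthogonal to $\ker(V-I)$.

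*Proof.* Let $y\ne y'$ be unit vectors. They have the same projection on $(y-y')^\perp$, so a phase on the line spanned by $y-y'$ maps $y$ to $y'$. The squared projection of either vector on that line is
$$\frac{|1-\langle y,y'\rangle|^2}{2-2\operatorname{Re}\langle y,y'\rangle}.\tag{4}$$

On an eigenspace of $V$ with phase $\theta\ne0$, put $\beta=1-|\theta|/2$. Use two such maps on the ancilla:
$$|0\rangle\ \mapsto\ e^{i\theta/2}\big(\beta|0\rangle+\sqrt{1-\beta^2}\,|1\rangle\big)\ \mapsto\ e^{i\theta}|0\rangle .$$
Both inner products equal $\beta e^{i\theta/2}$, so (4) is at most $\theta^2/|\theta|\le\theta_0$. Apply the maps only when $x_t=1$. When $x_t=0$, the ancilla stays in $|0\rangle$ and the loads are the same. Take the direct sum over eigenspaces. ∎

### C.2 A product of reflections with a large gap

For a real symmetric matrix $\Gamma$, define the skew-symmetric matrix $\Gamma^\#$ by $\Gamma^\#_{ts}=\operatorname{sign}(t-s)\Gamma_{ts}$.

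**Lemma 4.** Let $\nu_1,\dots,\nu_M$ be linearly independent real vectors with Gram matrix $\Gamma$, and let $\Pi$ project on their span. Put $R_t=I-2\nu_t\nu_t^\top/\|\nu_t\|^2$ and $U=R_M\cdots R_1$. For every complex vector $\xi$,
$$\|\Pi\xi\|\le\tfrac12\big(1+\|\Gamma^{-1/2}\Gamma^\#\Gamma^{-1/2}\|\big)\,\|(I-U)\xi\|.$$

*Proof.* Let $N$ be the matrix with columns $\nu_t$. Starting from $\xi$, the $t$-th reflection subtracts $y_t\nu_t$, where
$$\Gamma_{tt}y_t=2\nu_t^\top\xi-2\sum_{s<t}\Gamma_{ts}y_s.$$
Thus $(\Gamma+\Gamma^\#)y=2N^\top\xi$ and $\|(I-U)\xi\|=\|Ny\|=\|\Gamma^{1/2}y\|$. Finally,
$$\|\Pi\xi\|=\|\Gamma^{-1/2}N^\top\xi\|=\tfrac12\big\|(I+\Gamma^{-1/2}\Gamma^\#\Gamma^{-1/2})\,\Gamma^{1/2}y\big\|.\qquad∎$$

**Lemma 5.** Let $\ell\ge\max\{2,1+\log M\}$. There is a real positive definite $M\times M$ matrix $G$ with unit diagonal such that, with $m_t=G^{1/2}e_t$, $f_t=G^{-1/2}e_t$ and $\bar m=\sum_tm_t$,
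$$\|G^{-1/2}G^\#G^{-1/2}\|\le\ell,\qquad\|f_t\|\le\ell,\qquad\|\bar m\|\le2.$$

*Proof.* Let $\gamma=1-1/\ell$ and expand $(1-y)^\gamma=\sum_{j\ge0}b_jy^j$. The series converges absolutely for $|y|\le1$. Let $B$ be the lower triangular matrix with $B_{ts}=b_{t-s}$, and put $G=(B+B^\top)/2$. Then $G$ has unit diagonal and $B=G+G^\#$.

**Step 1: The skew part.** For $\xi\in\mathbb C^M$,
$$\xi^*B\xi=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_t\xi_te^{it\omega}\Big|^2(1-e^{i\omega})^\gamma\,d\omega .$$
For $\omega\neq0$, the last factor is nonzero and has argument in $[-\gamma\pi/2,\gamma\pi/2]$. Hence $G\succ0$ and $|\xi^*G^\#\xi|\le\tan(\gamma\pi/2)\,\xi^*G\xi$. The matrix $A=G^{-1/2}G^\#G^{-1/2}$ is real and skew-symmetric, so $\|A\|\le\cot(\pi/(2\ell))\le2\ell/\pi$.

**Step 2: The dual vectors.** The matrix $B^{-1}=G^{-1/2}(I+A)^{-1}G^{-1/2}$ has unit diagonal. The symmetric part of $(I+A)^{-1}$ is $(I+A^\top A)^{-1}$. Therefore $1=f_t^\top(I+A^\top A)^{-1}f_t$, and $\|f_t\|^2\le1+\|A\|^2\le\ell^2$.

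**Step 3: The sum.** We have $\|\bar m\|^2=\sum_{j<M}(M-j)b_j$. This is the coefficient of $y^{M-1}$ in $(1-y)^{\gamma-2}$, namely
$$\prod_{j=1}^{M-1}\Big(1+\frac1{\ell j}\Big)\le e^{(1+\log M)/\ell}\le e.\qquad∎$$

## D Analysis of QuietSearch: Proof of Theorem 2

### D.1 Parameters and the good event

Let $\ell=\lceil C_0\log(K/(\varepsilon\delta))\rceil$, and let $M$ be the least power of two with $M\ge8\ell/\varepsilon^2$. The large absolute constant $C_0$ is chosen last. We write $A\lesssim B$ when $A\le C\ell^CB$ for an absolute constant $C$ that does not depend on $C_0$.

Take $m_t,f_t,\bar m$ from Lemma 5. Let $\hat\mu_i=M^{-1}\sum_{t\le M}X_t(i)$. The *good event* is that, for every arm $i$ and every dyadic interval $I\subseteq[M]$,
$$|\hat\mu_i-\mu_i|\le\frac\varepsilon4,\qquad\Big\|\sum_{t\in I}(X_t(i)-\mu_i)f_t\Big\|\le\ell^2\sqrt{|I|}.\tag{5}$$

By Hoeffding's inequality, the first condition fails with probability at most $2e^{-\ell}$. The norm in the second has mean at most $\ell\sqrt{|I|}/2$, and one reward changes it by at most $\ell$. By McDiarmid's inequality, that condition fails with probability at most $e^{-\ell}$. So the good event fails with probability at most $4KMe^{-\ell}$. From now on, fix a table satisfying (5).

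Consider one iteration of Algorithm 1, so that $\lambda\in[0,1]$ and $w>\varepsilon/12$. Let $J$ be the least integer with $2^Jw\ge1$. For $0\le j\le J$, put
$$w_j=2^jw,\qquad\eta_j=\frac1{Mw_j},\qquad\eta=\eta_0,\qquad L=4\ell.$$
For large $C_0$, we have $J+1\le\ell$, $M\eta\le12/\varepsilon$ and $M\eta^2\le1$.

Sections D.2–D.5 concern one arm, with rewards $x_t$, mean $\mu$ and empirical mean $\hat\mu$. Define
$$z_t=x_t-\lambda,\qquad d=\lambda-\hat\mu,\qquad h_j=1-\frac d{w_j},\qquad\zeta_j=\eta_j\sum_{t\le M}z_tf_t .$$
The arm is *low* if $d\ge w$. An index $j$ is *regular* if $|d|\le w_j$. Since $m_s^\top f_t=\mathbf 1\{s=t\}$,
$$\bar m^\top\zeta_j=h_j-1.\tag{6}$$

### D.2 The sweep

The register of the arm is
$$\mathcal H=\mathbb Ce_\circ\oplus\bigoplus_{j=0}^J\bigoplus_{k=0}^{L-1}(\mathbb C\oplus\mathbb C^M).$$
A vector $\xi$ has a rest coordinate $\xi_\circ$ and *cells* $(\alpha_{j,k},\phi_{j,k})$. The cells with first index $j$ form *branch* $j$. We write $\xi^\perp$ for the component orthogonal to $e_\circ$.

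Step $t$ of the *sweep* $U$ applies, in every cell of every branch $j$, the reflection with normal
$$\nu_{j,t}=(-\eta_jz_t,\ m_t).$$
It fixes $e_\circ$. The steps are applied in the order $t=1,\dots,M$. A vector is *quiet* if every step fixes it. Equivalently, $\phi_{j,k}=\alpha_{j,k}\zeta_j$ in every cell.

**Lemma 6.**

(a) If $j$ is regular, then $\|\zeta_j\|\lesssim1$. Moreover, every vector $\xi=(\alpha,\phi)$ in a cell of branch $j$ satisfies $\|\phi-\alpha\zeta_j\|\lesssim\|(I-U)\xi\|$.

(b) Each step of the sweep has the form $V_0V^{x_t}$, where $V_0,V$ do not depend on the rewards and $V$ has eigenphases in $[-2\eta,2\eta]$.

(c) Each of $U$ and $U^*$ can be implemented with $2M$ gated calls so that the following holds. On input $\xi$, every load is at most $(\eta\|v^\perp\|+\|\xi-v\|)^2$, for every quiet $v$.

*Proof.* (a) Regularity and (5) give $|\mu-\lambda|\le4w_j$. For a dyadic interval $I$, put $\zeta(I)=\eta_j\sum_{t\in I}z_tf_t$. Then
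$$\|\zeta(I)\|\le\eta_j\big(\ell^2\sqrt{|I|}+4w_j\ell|I|\big)\le5\ell^2\sqrt{|I|/M}.$$
In particular $\|\zeta_j\|\le5\ell^2$.

The normals have Gram matrix $\Gamma=G+\eta_j^2zz^\top\succeq G$. Hence $\|\Gamma^{-1/2}\Gamma^\#\Gamma^{-1/2}\|\le\|G^{-1/2}\Gamma^\#G^{-1/2}\|$. Every pair $s<t$ is separated by the halves $I^-,I^+$ of exactly one dyadic interval $I$. Therefore
$$G^{-1/2}\Gamma^\#G^{-1/2}=G^{-1/2}G^\#G^{-1/2}+\sum_{|I|\ge2}\big(\zeta(I^+)\zeta(I^-)^\top-\zeta(I^-)\zeta(I^+)^\top\big).$$
This matrix has norm at most $\ell+25\ell^4\log_2M\lesssim1$. By Lemma 4, the distance from $\xi$ to the line spanned by $(1,\zeta_j)$ is $\lesssim\|(I-U)\xi\|$. The map $(\alpha,\phi)\mapsto\phi-\alpha\zeta_j$ vanishes on that line and has norm at most $1+\|\zeta_j\|$. This proves (a).

(b) In each cell, the two possible normals, for $x_t=0$ and $x_t=1$, make an angle of at most $\eta$. Let $R(0),R(1)$ be the corresponding reflections. Then $R(x_t)=R(0)\,(R(0)R(1))^{x_t}$, and $R(0)R(1)$ rotates by at most $2\eta$.

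(c) In each cell, let $o$ be the unit bisector of the two unit normals, and put $Z=I-2oo^\top$. Then $R(x_t)=Z^{x_t}R(0)Z^{x_t}$. The direct sum over cells gives two gated calls, whose projector is onto the span of the bisectors.

Each bisector is within $\eta$ of the actual unit normal. A quiet $v$ is orthogonal to that normal and is fixed by the step, so both loads on $v$ are at most $\eta^2\|v^\perp\|^2$. The difference $\xi-v$ keeps its norm throughout the circuit, and the triangle inequality gives the claim. For $U^*$, reverse the order of the steps. ∎

### D.3 The constraints

For $a\in(0,1]$, let $F$ be the reward-independent linear map with rows
$$F_{j,k}\xi=\alpha_{j,k+1}-\alpha_{j,k}-\bar m^\top\phi_{j,k},\qquad F_\circ\xi=\sum_j\alpha_{j,0}-a\xi_\circ,$$
where $\alpha_{j,L}=0$. We have $\|F\|^2\le16+J+2\le\ell^2$. By (6), a quiet vector satisfies $F_{j,k}\xi=\alpha_{j,k+1}-h_j\alpha_{j,k}$. Define
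$$P=I-\tfrac14(I-U)^*(I-U)-\tfrac1{2\ell^2}F^*F,\qquad\mathcal E(\xi)=\xi^*(I-P)\xi .$$
Define $P'$ and $\mathcal E'$ in the same way, without the row $F_\circ$. The operator $P'$ preserves each branch and does not depend on $a$.

The unitary $V=\exp(i\arccos(I-F^*F/\ell^2))$ does not depend on the rewards, and $P=(U+U^*+V+V^*)/4$. The spectrum of $P$ lies in $[-1/2,1]$. For a unitary $W$, put $\widehat W=|1\rangle\langle0|\otimes W+|0\rangle\langle1|\otimes W^*$. Let
$$S=|0\rangle\langle0|\otimes\widehat U+|1\rangle\langle1|\otimes\widehat V,\qquad\chi=|+\rangle|+\rangle .$$
Then $S$ is a Hermitian unitary, and
$$(\chi^*\otimes I)\,S\,(\chi\otimes I)=P.\tag{7}$$
It is implemented by a controlled $U$, a controlled $U^*$, and then reward-independent gates. The same construction gives $S'$ for $P'$.

**Lemma 7.**

(a) Let $\xi$ be supported on a regular branch $j$. Suppose that $h_j\ge1$, or that $0\le h_j\le1$ and $\alpha_{j,0}=0$. Then $\|\xi\|^2\lesssim\mathcal E'(\xi)$.

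(b) If $-w\le d\le0$, then $a^2\|\xi\|^2\lesssim\mathcal E(\xi)$ for every $\xi\in\mathcal H$.

*Proof.* (a) Drop the index $j$. By Lemma 6(a), $r_k=\phi_k-\alpha_k\zeta$ has norm $\lesssim\sqrt{\mathcal E'(\xi)}$. By (6), the same bound holds for
$$\beta_k:=\alpha_{k+1}-h\alpha_k=F_{j,k}\xi+\bar m^\top r_k .$$
If $h\ge1$, solve this recursion backwards from $\alpha_L=0$. In the other case, solve it forwards from $\alpha_0=0$. Either way, $\max_k|\alpha_k|\le\sum_k|\beta_k|$. The claim follows from $\phi_k=\alpha_k\zeta+r_k$ and $L,\|\zeta\|\lesssim1$.

(b) Every branch is regular and has $h_j\ge1$. Summing (a) over the branches gives $\|\xi^\perp\|^2\lesssim\mathcal E(\xi)$. Then $a|\xi_\circ|\le|F_\circ\xi|+\sum_j|\alpha_{j,0}|\lesssim\sqrt{\mathcal E(\xi)}$. ∎

### D.4 Preparing a certificate

**Lemma 8.** There is an integer $n_1\lesssim1$, depending only on $\ell$, such that for $a\le1/(\ell n_1)$ some one-arm program has the following properties.

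- It makes $\lesssim M$ gated calls, each of load $\lesssim\eta a^2$.
- It reports success with probability at least $1/2$. It then leaves a pure state $\psi\in\mathcal H$ with $\|\psi^\perp\|\lesssim a$.
- If the arm is low, then $\psi$ is at distance $\lesssim e^{-\ell}$ from the quiet subspace, and $\mathcal E(\psi)\lesssim e^{-\ell}$.

*Proof.* Call $j$ *suitable* if $1/4\le d/w_j\le1$. A suitable $j$ is regular and has $0\le h_j\le3/4$.

**Step 1: Selecting a branch.** Rotate a qubit, initially $|0\rangle$, by the angle $\eta_jz_t$ for each $t\le M$. The total angle is $-d/w_j$, so a measurement gives $1$ with probability $\sin^2(d/w_j)$. When $0\le d\le w_j$, $O(\ell)$ repetitions distinguish $d/w_j\le1/4$ from $d/w_j\ge1/2$ with error at most $e^{-\ell}$.

The *selector* runs this test for $j=J,J-1,\dots,1$. It outputs the first $j$ for which the answer is "at least $1/2$", and outputs $0$ if there is none. Let $p_j$ be the probability of output $j$.

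Suppose the arm is low and no test errs up to the selected index. Then $d\le w_j$ holds at every index reached, and the output is suitable. So for a low arm, the unsuitable outputs have total probability at most $Je^{-\ell}$.

**Step 2: Solving the constraints on one branch.** Let $v_j$ be the quiet vector on branch $j$ whose $k$-th cell is $h_j^k\,(1,\zeta_j)$. Let $u_j$ be the unit vector of the coordinate $\alpha_{j,0}$. Put $\Pi_j=I-u_ju_j^*$ and $A_j=\Pi_jP'$.

Suppose $j$ is suitable. Then $\|v_j\|\lesssim1$. All the values $F_{j,k}v_j$ vanish except the last, whose modulus is $h_j^L\le e^{-\ell}$. Hence $\|P'v_j-v_j\|\le e^{-\ell}$, and so $\|v_j-u_j-A_jv_j\|\le e^{-\ell}$.

By Lemma 7(a), the restriction of $\Pi_jP'\Pi_j$ to branch $j$ has norm at most $1-1/(C\ell^C)$. Choose $n_1\lesssim1$ so that $A_j^{n_1}$ has norm at most $e^{-\ell}$ on every suitable branch. Iterating the previous inequality gives
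$$\Big\|v_j-\sum_{m<n_1}A_j^mu_j\Big\|\le n_1e^{-\ell}+\|A_j^{n_1}v_j\|\lesssim e^{-\ell}.\tag{8}$$

**Step 3: The circuit.** Put $n'=(J+1)n_1$ and
$$y=\sum_jp_j\sum_{m<n_1}A_j^mu_j .$$
For every arm, $y\perp e_\circ$ and $\|y\|\le n_1$. Start from $e_\circ$ and do the following.

1. Create a uniform superposition over the $n'$ pairs $(j,m)$.
2. Run the selector coherently, record whether its output is $j$, and run it backwards. The amplitude of agreement together with a clean selector workspace is $p_j$.
3. Map $e_\circ$ to $u_j$. Apply $A_j$ a total of $m$ times, using $S'$ as in (7) and fresh ancillas for each factor $P'$ and $\Pi_j$.
4. Undo the preparation of the uniform superposition.

The component in which all ancillas have their success values is $y/n'$.

Now control this whole circuit on a qubit in the state proportional to $|0\rangle+an'|1\rangle$. Afterwards, erase that qubit by flipping it when the register is orthogonal to $e_\circ$. The success component becomes
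$$\frac{e_\circ+ay}{\sqrt{1+(an')^2}} .$$
Its squared norm is at least $1/2$, because $an'\le1$. Let $\psi$ be its normalisation.

The circuit makes $\lesssim1$ passes over the samples. Up to reward-independent factors, its gates are powers $V^{x_t}$ with eigenphases of modulus at most $2\eta$, by Step 1 and Lemma 6(b). They act only when the control qubit is $1$. Implementing them by Lemma 3 gives loads of at most $2\eta(an')^2\lesssim\eta a^2$.

**Step 4: Low arms.** The vector $v=e_\circ+a\sum_{j\text{ suitable}}p_jv_j$ is quiet. Steps 1 and 2 give $\|Fv\|\lesssim e^{-\ell}$. Step 1 and (8) give $\|e_\circ+ay-v\|\lesssim e^{-\ell}$. Since $\|e_\circ+ay\|\ge1$, both claims about $\psi$ follow. ∎

### D.5 Verifying a certificate

Write the eigenvalues of $P$ as $\cos\varphi$, with $\varphi\in[0,2\pi/3]$. By Lemma 7(b), we can fix an integer $n_2\ge2$, depending only on $\ell$ and $a$, such that $n_2\lesssim1/a$ and
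$$-w\le d\le0\quad\Longrightarrow\quad n_2\varphi\ge1\ \text{ for every eigenvalue of }P.\tag{9}$$

Let $Q=((2\chi\chi^*-I)\otimes I)\,S$, with the sweeps now implemented as in Lemma 6(c). The *verification* starts from $\Psi=\chi\otimes\psi$ and applies $Q^n$, where $n$ is uniform on $\{1,\dots,n_2\}$. It *flags* if the two control qubits are then found orthogonal to $\chi$. The coin $n$ is private to the arm, which idles during the remaining $n_2-n$ steps.

Let $\sigma$ be the distribution of $\varphi$ in the spectral decomposition of $\psi$, and put
$$\kappa=\int\min\{1,n_2^2\varphi^2\}\,d\sigma .$$

**Lemma 9.**

(a) The verification flags with probability between $\kappa/8$ and $\kappa$.

(b) If $-w\le d\le0$, then $\kappa=1$. If the arm is low, then $\kappa\lesssim n_2^2e^{-\ell}$.

(c) If $d\ge-w$, then every gated call has load $\lesssim\eta^2a^2+\kappa+e^{-\ell}$.

*Proof.* Let $e$ be a unit eigenvector of $P$. By (7),
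$$S(\chi\otimes e)=\cos\varphi\,(\chi\otimes e)+\sin\varphi\,e',\qquad e'\perp\chi\otimes\mathcal H.$$
Since $S^2=I$, the operator $Q$ rotates the plane of $\chi\otimes e$ and $e'$ by $\varphi$. If $\varphi=0$, it fixes $\chi\otimes e$. Orthogonal eigenvectors give orthogonal planes. So the flag probability after $n$ steps is $\int\sin^2(n\varphi)\,d\sigma$, and
$$\|Q^n\Psi-\Psi\|^2=\int4\sin^2(n\varphi/2)\,d\sigma\le4\kappa\qquad(0\le n\le n_2).\tag{10}$$

(a) The average of $\sin^2(n\varphi)$ over $n$ is at most $\min\{1,n_2^2\varphi^2\}$. If $n_2\varphi\le\pi/2$, it is at least $4n_2^2\varphi^2/(3\pi^2)$. Otherwise $n_2\sin\varphi\ge\sqrt2$, and summing the cosines shows that it is at least $\frac12-\frac1{2n_2\sin\varphi}\ge\frac18$.

(b) The first claim is (9). For the second, $\varphi^2\le5(1-\cos\varphi)$ gives $\kappa\le5n_2^2\mathcal E(\psi)$. Now apply Lemma 8.

(c) Let $v$ be the orthogonal projection of $\psi$ on the quiet subspace. Since $e_\circ$ is quiet, $\|v^\perp\|\le\|\psi^\perp\|\lesssim a$.

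If the arm is low, then $\|\psi-v\|\lesssim e^{-\ell}$ by Lemma 8. Otherwise $|d|\le w$, so every branch is regular. Lemma 6(a) then gives
$$\|\psi-v\|^2\lesssim\mathcal E(\psi)=\int(1-\cos\varphi)\,d\sigma\le2\kappa .$$
In both cases, (10) shows that the state before each application of $S$ is at squared distance $\lesssim\kappa+e^{-\ell}$ from $\chi\otimes v$. The controlled sweeps fix $\chi\otimes v$. Applying Lemma 6(c) for each value of the control qubits gives the claim. ∎

### D.6 Concluding the proof of Theorem 2

Set
$$a=\min\big\{(\ell n_1)^{-1},\ (K\varepsilon)^{-1/3},\ (K\varepsilon^2)^{-1/2}\big\},\qquad\hat\mu^\star=\max_i\hat\mu_i .$$

**Step 1: One trial.** Suppose that $\lambda\le\hat\mu^\star\le\lambda+w$. Then every arm has $d\ge-w$, and an empirically best arm has $\kappa_i=1$. So $1\le\sum_i\kappa_i\le K$, and one of the rates in Algorithm 1 satisfies
$$1\le\rho\sum_i\kappa_i\le2 .$$

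Consider a trial at this rate. By Lemma 8, each call in the preparation has total load $\lesssim K\eta a^2$. By Lemma 9(c), each call in the verification has total load $\lesssim1+K\eta^2a^2$. These two bounds depend only on the parameters. We implement *every* trial by Lemma 2, with these bounds as the numbers $\Lambda_s$.

In the ideal trial the arms act independently, and arm $i$ flags with probability at least $\rho\kappa_i/16$. Some arm therefore flags with probability at least $1-e^{-1/16}>0.06$.

Since $n_2\lesssim\sqrt K$, Lemma 9 shows that some low arm flags with probability $\lesssim K^2e^{-\ell}$. The simulation error is $\lesssim\sqrt K\varepsilon^{-2}e^{-\ell/2}$. For large $C_0$, these two quantities sum to less than $0.01$.

The trial thus reads an arm with $\hat\mu_i>\lambda-w$ with probability at least $1/20$. All $20\ell$ trials at this rate fail with probability at most $e^{-\ell}$. Trials at other rates may be simulated badly. They do no harm, because the empirical mean of a candidate is read exactly before it is accepted.

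**Step 2: The outer loop.** Initially,
$$b\le\hat\mu_{\hat\imath}\le\hat\mu^\star\le b+3w\le1 .$$
An iteration that accepts an arm preserves these inequalities. So does an iteration that accepts no arm, provided $\hat\mu^\star<\lambda$. By Step 1, each iteration therefore breaks them with probability at most $e^{-\ell}$.

There are at most $\ell$ iterations, and at the end $3w\le\varepsilon/4$. By (5), $\mu_{\hat\imath}\ge\max_i\mu_i-3\varepsilon/4$. The total failure probability is at most $(4KM+\ell)e^{-\ell}$, which is at most $\delta$ for large $C_0$.

**Step 3: Counting queries.** The values of $w$ are deterministic, and $\lambda$ affects only the gates between queries. Hence the schedule is fixed. There are $\lesssim1$ trials. By Lemma 2 and the choice of $a$, each costs
$$\lesssim M(1+K\eta a^2)+\frac Ma(1+K\eta^2a^2)\ \lesssim\ \frac1{a\varepsilon^2}+\frac{Ka^2}\varepsilon+Ka\ \lesssim\ T^\star(K,\varepsilon).\qquad∎$$

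### D.7 Unknown gaps: Proof of Corollary 2

In round $k\ge1$, set $\varepsilon_k=2^{-k-1}$ and do the following with fresh samples.

1. Run QuietSearch at accuracy $\varepsilon_k$ to obtain an arm $i$.
2. Run it on the other arms to obtain an arm $j$. If $K=2$, take the remaining arm.
3. Estimate $\mu_i$ and $\mu_j$ classically to accuracy $\varepsilon_k$. Return $i$ if its estimate exceeds that of $j$ by more than $3\varepsilon_k$.

Choose the confidence levels so that the round fails with probability at most $\delta8^{-k}$. The schedule is still fixed.

If a successful round stops, then $\mu_i>\mu_j+\varepsilon_k>\mu_u$ for every $u\ne i$. A successful round does stop once $5\varepsilon_k<\Delta_{\min}$. Hence the algorithm is $\delta$-correct.

Let $k_0$ be the first round with $5\varepsilon_k<\Delta_{\min}$. By Theorem 2, the first $k_0$ rounds cost at most the claimed bound. For $k\ge k_0$, round $k+1$ is reached with probability at most $8^{-k}$. Its cost is at most
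$$C\,4^{k+1-k_0}\,T^\star(K,\varepsilon_{k_0})\,\big(k+\log(K/\delta)\big)^C.$$
Summing these costs, weighted by their probabilities, completes the proof. ∎
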